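# Determining the Diameter of Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The regions of a ReLU network form a connectivity graph in which two regions are adjacent if they share a face. For width $m$ and depth $\ell$, Gaines and Bi bounded the diameter of this graph by $(m+1)^\ell$, but measured far smaller values that barely depended on the input dimension $d$. We determine the diameter at Gaussian initialization. If $d\le m^{1-\varepsilon}$ and $d\ell\le m/\log^4m$, then with high probability it is $(1+o(1))m\ell$, the number of neurons. Moreover, simultaneously for all pairs of regions, the graph distance is $m\ell/\pi$ times an explicit angle, up to an error $o(m\ell)$. This is not because every straight line crosses few regions. When $d\ge m^{1/2+\varepsilon}$ and the depth is at most a small power of $m$, the same random network simulates any prescribed narrow network of half its depth on an affine slice of its input space, with no weights changed or removed. In particular, some line segment meets $m^{\Omega(\ell)}$ regions.

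## 1 Introduction

A ReLU network cuts its input space into polyhedral regions. Much is known about how many regions there are, and much less about how they are arranged. A basic measure of the arrangement is the number of faces that must be crossed to travel from one region to another. This is the distance in the **connectivity graph**, and its maximum is the **diameter**. It bounds from below the work of any search that moves between neighboring regions.

Gaines and Bi (2026) proved that the diameter is at most $(m+1)^\ell$, which is also the largest number of regions that a straight segment can meet (Serra et al., 2018). Their experiments suggest a different law for ordinary networks. At width 16 and $d=2$, their diameter estimates for depths 1 to 4 are about 19, 42, 60 and 81, while the bound reaches 83,521. The estimates change little with $d$.

Existing results on random networks do not explain this. A line chosen *before* the weights are drawn meets linearly many regions on average (Hanin and Rolnick, 2019a). The diameter, however, is a maximum over all regions, including exponentially thin ones, chosen *after* the weights are drawn. We show that this order of choice changes the behavior of lines completely, and that the diameter is linear nonetheless.

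Our main contributions concern a Gaussian network with $n=m\ell$ neurons, in the ranges stated in Section 3:

1. The diameter is $(1+o(1))n$, with a leading constant independent of the input dimension.
2. The whole graph metric, divided by $n/\pi$, is uniformly close to the metric of a round hemisphere.
3. The network contains any prescribed narrow deep network on an affine slice. Consequently, the largest number of regions on a segment is $m^{\Theta(\ell)}$.

Appendix A reviews related work.

## 2 Preliminaries

**Random Networks:** The network has input $x\in\mathbb R^d$ and $\ell$ fully connected hidden layers of width $m$, with activation $\sigma(t)=\max(t,0)$. All weights and biases are independent centered Gaussians with variance $2/\text{fan-in}$, the weight scale of He et al. (2015). We write $z_j$ for the pre-activation of neuron $j$. Its zero set is the neuron's bent hyperplane (BH). "With high probability" means with probability tending to 1 as $m\to\infty$, uniformly over the stated range of parameters.

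**Regions and Distances:** A point is *generic* if it lies on no BH. A region consists of all generic points with a given sign sequence, and it is an open convex polyhedron. Since the biases have densities, almost surely the points lying on two BHs are contained in finitely many flats of codimension 2. Adjacent regions therefore differ in exactly one sign. For generic $x,y$, let $\operatorname{dist}(x,y)$ be the graph distance between their regions, and let $\operatorname{Ham}(x,y)\le\operatorname{dist}(x,y)$ be the number of signs in which they differ.

**The Hemisphere:** Let $\theta(x,y)\in[0,\pi)$ be the angle between $(x,1)$ and $(y,1)$ in $\mathbb R^{d+1}$. With this metric, $\mathbb R^d$ is an open hemisphere of diameter $\pi$.

## 3 Theoretical Results on Network Geometry

This section gives statements and proof outlines. Appendix B contains the full proofs.

### 3.1 Connectivity Graph Diameter

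**Theorem 3.1 (Distances and Diameter).** *Fix $\varepsilon\in(0,1)$. Suppose that $1\le d\le m^{1-\varepsilon}$ and $d\ell\le m/\log^4m$. With high probability, all generic $x,y\in\mathbb R^d$ satisfy*
$$\Big|\operatorname{dist}(x,y)-\frac n\pi\,\theta(x,y)\Big|\le \frac{C_\varepsilon\, n}{\sqrt{\log m}}.$$
*In particular, the diameter of the connectivity graph is $\big(1+O_\varepsilon(1/\sqrt{\log m})\big)\,m\ell$.*

At angles of order $d\log^2m/n$, the Hamming distance is uniformly close to $n\theta/\pi$. Cutting an arbitrary path into pieces of this size gives the lower bound.

For the upper bound we must avoid crossing the same BH many times. We shift a short segment by a small random vector and estimate the crossings that go in the wrong direction. An inequality relating integrals over BHs to total variation shows that these form a vanishing fraction of all crossings. This argument cannot begin inside an exponentially thin region. We leave such a region along a polygonal path on which all but a bounded number of nearby pre-activations are monotone.

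### 3.2 Slices and Straight Lines

Let $w=\lfloor m^{\varepsilon/100}\rfloor$ and $h=\lceil \ell/2\rceil$. A *target* is a ReLU network with $h$ hidden layers of width $w$, input $t$ in a cube $[-1,1]^e$ with $e\le w$, and all parameters in $[-2w,2w]$. Its pre-activations are
$$g_1=V_1t+c_1,\qquad g_{r+1}=V_{r+1}\sigma(g_r)+c_{r+1}.$$

**Theorem 3.2 (Simulation on a Slice).** *Fix $\varepsilon\in(0,1)$, and suppose that $d\ge m^{1/2+\varepsilon}$ and $\ell\le w$. For every target, with high probability there are an affine map $\iota:[-1,1]^e\to\mathbb R^d$, sets $S_r$ of $w$ neurons in layer $2r-1$, and scalars $\lambda_r>0$ such that*
$$\big\|z_{S_r}(\iota(t))/\lambda_r-g_r(t)\big\|_\infty\le e^{-w^2}\qquad\text{for all } t \text{ and all } r\le h.$$
*Every other neuron has a constant nonzero sign on the image of $\iota$.*

We first find an input at which many neurons vanish and have independent gradients. Near it, these neurons can be turned on or off at will by moving the input. Those in even layers serve as switches. A subset-sum argument sets the switches so that the effective connections among the sets $S_r$ are those of the target. Taking a sawtooth as the target gives the following.

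**Theorem 3.3 (Straight Lines).** *Under the assumptions of Theorem 3.2, with high probability some line segment meets at least $w^{\lceil\ell/2\rceil}=m^{\Omega(\ell)}$ regions.*

When $m^{1/2+\varepsilon}\le d\le m^{1-\varepsilon}$ and $\ell\le w$, Theorems 3.1 and 3.3 hold for the same network. Thus no estimate valid for all straight segments could give Theorem 3.1.

## 4 Discussion and Future Work

Theorem 3.1 proves at initialization the two features that Gaines and Bi observed after training: linear growth with depth and insensitivity to input dimension.

It also quantifies their concern that Hamming distance misses repeated crossings. Fix $d$, $\ell\ge2$ and two inputs, and let $m\to\infty$. The angle between the representations in layer $k$ is $O(1/k)$ (Hayou et al., 2019), so the Hamming distance is $O(m\log\ell)$. The graph distance is asymptotic to $m\ell\theta/\pi$, so the ratio is at least of order $\theta\ell/\log\ell$.

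Our results have limitations. Theorem 3.1 does not cover trained weights, $d\ge m$, or depths beyond $m/d$, where our near-isometry estimate for the Jacobians is unavailable. We do not know the diameter in those cases. Theorem 3.2 is an existence result: the slice is very small, and we give no efficient algorithm to find it.

## Appendix A: Detailed Related Work

The connectivity graph was studied by Dhayalkar (2025) and by Gaines and Bi (2026). The latter give the exponential diameter bound and a one-dimensional network with exponential diameter. Such examples use the folding constructions of Montúfar et al. (2014) and Telgarsky (2016), from which we also take our sawtooth. We know of no earlier asymptotic formula for the diameter of deep random networks. With one hidden layer, graph distance equals Hamming distance, and Theorem 3.1 reduces to uniform hyperplane tessellation (Plan and Vershynin, 2014).

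Hanin and Rolnick (2019a,b) bound expected region densities. Kogan et al. (2025) and Özkan and Hirsch (2026) obtain asymptotic expected crossing counts on fixed lines at fixed depth. These are not uniform over lines and do not bound shortest paths from below. Stability of gradients under small changes of activation pattern appears in Allen-Zhu et al. (2019) and Bartlett et al. (2021), and uniform gradient bounds in Dirksen et al. (2025). Our Lemma B.1 combines the sign-symmetry argument of Wendel (1962) with the random-mask representation of Hanin and Nica (2020).

Strong lottery ticket theorems find a target inside a random network by pruning (Malach et al., 2020). The use of random subset sums for this purpose is due to Pensia et al. (2020). The second-moment argument in Lemma B.7 follows the method of Dyer and Frieze (1989); see also Becchetti et al. (2022) and da Cunha et al. (2023). In Theorem 3.2 the selection is made by the input alone. About half of the neurons then remain active, and their contribution has to be cancelled.

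## Appendix B: Proofs of Theoretical Results

Throughout, $m$ is large, $L=\log m$ and $p=d+1$. Constants $c,C$ may depend on $\varepsilon$ and change between lines. Vector norms are Euclidean and matrix norms are operator norms unless marked. Subscripts select rows and columns.

We use standard volumetric nets and two concentration results. A standard Gaussian $a\times b$ matrix with $a\ge b$ has all singular values within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (see Vershynin, 2018). For a martingale with increments bounded by 1, the probability of deviating by $t$ while having predictable variance at most $v$ is at most $2\exp(-t^2/(2v+2t))$ (Freedman, 1975).

### B.1 Masked Linear Networks

Identify $x$ with the ray through $X=(x,1)$ in $\mathcal H=\{X\in\mathbb R^p:X_p>0\}$. Let $\Omega$ be the set of unit vectors in $\mathcal H$. After multiplying all pre-activations by $\sqrt{d/2}$, the network is
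$$H_0=X,\qquad z^k=W^kH_{k-1},\qquad H_k=\big(\sqrt{2/m}\,\sigma(z^k),\ \sqrt{d/m}\,X_p\big),$$
with independent standard Gaussian matrices $W^k$. Stacking the layers gives $z=BX+U\sigma(z)$, where $U$ is strictly lower triangular.

For a mask $s\in\{0,1\}^n$, replace $\sigma$ by $D_s=\operatorname{diag}(s)$. The resulting linear network has $z=A^sX$ and $H_k=J^s_kX$. Put
$$A^s=(\mathrm{Id}-UD_s)^{-1}B,\qquad P^s=(\mathrm{Id}-D_sU)^{-1},\qquad M^s=UP^s=(\mathrm{Id}-UD_s)^{-1}U.$$
Thus $M^s_{ji}$ is the effect of the output of neuron $i$ on $z_j$. Let $P_k^s$ be the rows of $P^s$ in layer $k$, followed by a zero row. Subtracting the equations for two masks gives
$$A^s-A^{s'}=M^s(D_s-D_{s'})A^{s'},\qquad J^s_k-J^{s'}_k=\sqrt{2/m}\,P^s_k(D_s-D_{s'})A^{s'}.\tag{1}$$
A mask $s$ is *realized* at $X$ if $A^sX$ has sign vector $2s-1$. In that case $z(X)=A^sX$, and we write $s=s(X)$.

**Lemma B.1.** *For each mask $s$, let $F_s$ be an event invariant under $(B,U)\mapsto(\Sigma B,\Sigma U\Sigma)$ for all diagonal sign matrices $\Sigma$. For a fixed subspace $V$ of dimension $r$,*
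$$\Pr(F_s\text{ holds for some }s\text{ realized on }V)\le 2n^{r-1}\cdot2^{-n}\sum_s\Pr(F_s).$$

*Proof.* These maps preserve the law of the parameters and send $A^s$ to $\Sigma A^s$. The $n$ rows of $A^s$ produce at most $2n^{r-1}$ strict sign vectors on $V$. Averaging over $\Sigma$ gives $\Pr(F_s,\ s\text{ realized on }V)\le 2n^{r-1}2^{-n}\Pr(F_s)$. Now sum over $s$. ∎

Singular values of submatrices of $A^s,M^s,P^s,J_k^s$ are invariant in this sense. We may therefore estimate them using a uniformly random mask that is independent of the weights.

**Lemma B.2.** *Let $G_k$ be standard Gaussian matrices with $m$ rows and $D_k$ uniform diagonal masks, all independent. Fix vectors with $\sum_{k=0}^\ell|u_k|^2\le2$. Let $y_0=u_0$ and $y_k=\sqrt{2/m}\,D_kG_ky_{k-1}+u_k$, padding the first term with a zero if necessary. For $1\le t\le cm/\ell$, with probability at least $1-2e^{-t}$,*
$$\Big||y_k|^2-\sum_{i\le k}|u_i|^2\Big|\le C\sqrt{t\ell/m}\qquad\text{for all }k\le\ell.$$

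*Proof.* Given the past, $|y_k|^2-|y_{k-1}|^2-|u_k|^2$ has the law of
$$\frac{|y_{k-1}|^2}{m}\sum_i(2b_i\gamma_i^2-1)+2|y_{k-1}|\sqrt{2/m}\sum_ib_i\gamma_iu_{k,i},$$
where the $b_i$ are fair bits and the $\gamma_i$ are standard Gaussians. This is centered. While $|y_{k-1}|^2\le3$, its moment generating function is at most $e^{C\lambda^2/m}$ for $|\lambda|\le cm$. Stop when $|y_k|^2>3$ and apply the exponential maximal inequality with $\lambda=\pm\sqrt{tm/\ell}$. ∎

### B.2 Regularity of the Random Complex

In Sections B.2–B.5 we assume the hypotheses of Theorem 3.1. For sufficiently large absolute constants $C_0,C_1$, set
$$\rho=\frac{pL^2}{n},\quad \nu=\lceil C_0pL^2\rceil,\quad K=C_1\sqrt{\nu L},\quad \eta=\frac K{\sqrt m},\quad \kappa=m^{-\varepsilon/20},\quad \Lambda=\frac K{\kappa\sqrt p},\quad \delta=L^{-1/2}.$$
Here $\rho$ is our step length, and $\nu$ will bound the number of signs that change in one step. The hypotheses give
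$$n\le m^2,\qquad K\le m,\qquad \eta\Lambda^2L\le m^{-\varepsilon/4},\qquad \eta=o(\kappa^7).\tag{2}$$
Fix an $m^{-11}$-net $\mathcal N\subset\Omega$ of size $m^{O(p)}$. Almost surely its points are generic. Call neuron $j$ *flat at* $Z\in\mathcal N$ if $|\nabla z_j(Z)|\le\kappa\sqrt p$ and $|z_j(Z)|\le20\rho\kappa\sqrt p$. Let $\bar A^s$ consist of the first $d$ columns of $A^s$.

**Lemma B.3.** *With high probability the following hold.*

*(a) For all realized $s$, all $k$, and all sets $I,I'$ of at most $\nu$ neurons,*
$$\|(J^s_k)^\top J_k^s-\mathrm{Id}\|\le C\delta,\qquad\|(P^s_k)_{\cdot,I}\|\le3,\qquad\|A^s_I\|\le K,\qquad\|M^s_{I',I}\|\le\eta.$$

*(b) At every $X\in\Omega$, at most $\nu$ neurons have $|z_j|\le2\rho$, and at most $Cp$ have $|z_j|\le m^{-9}$.*

*(c) Generic $X,Y$ at angle $\theta\le20\rho$ satisfy $\operatorname{Ham}(X,Y)\le\nu$ and $|\operatorname{Ham}(X,Y)-n\theta/\pi|\le C\delta n\rho$.*

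*(d) At most $C$ neurons are flat at any point of $\mathcal N$.*

*(e) There is $R=R(\varepsilon)$ such that, for all realized $s$ and all sets $S$ of at most $d/2$ neurons, $\bar A^s_S$ has fewer than $R$ singular values at most $\kappa^2K$.*

*Moreover, for fixed $Z\in\mathcal N$, the probability that (a) holds and some neuron is flat at $Z$ is at most $\kappa^{p/2}$.*

*Proof.* (a) Take an independent uniform mask and $t=C\nu L$, so that $\sqrt{t\ell/m}=O(\delta)$. Lemma B.2 applies to $J_k^sX$ for a fixed unit vector $X$. The bias terms have total squared norm at most $d\ell/m\le\delta$. It also applies to $P_k^su$ for a fixed unit vector $u$.

For a fixed unit vector $u'$, the quantities $\langle u',A^sX\rangle$ and $\sqrt{m/2}\,\langle u',M^su\rangle$ are sums over layers of conditionally centered Gaussians. Until the stopping time in Lemma B.2, their total variance is at most 3. They are therefore $O(\sqrt t)$ except with probability $Ce^{-t}$. Take a union bound over $I,I'$ and $1/4$-nets of the corresponding spheres, and apply Lemma B.1 with $r=p$. Together these cost a factor $e^{O(\nu L)}$.

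On (a), each $z_j$ is $K$-Lipschitz on $\mathcal H$, each $H_k$ is 2-Lipschitz, and $|H_k|\ge1/2$ on $\Omega$. For (b)–(d) we expose one layer at a time, and bound the probabilities of events intersected with (a).

(b) At a net point, the conditional probability that $|z_j|\le\tau$ is at most $2\tau$. Thus $r$ such neurons exist with probability at most $(2en\tau/r)^r$. Apply this with $(\tau,r)=(3\rho,\nu)$ and $(2m^{-9},Cp)$, and take a union bound. Moving to the net changes each $z_j$ by at most $m^{-10}$, which proves (b). In particular, this move changes at most $Cp$ signs.

(c) For a pair of net points, a neuron in layer $k+1$ separates them with conditional probability $\theta_k/\pi$, where $\theta_k$ is the angle between $H_k(X)$ and $H_k(Y)$. If $\theta\le40\rho$, then $\theta_k=O(\rho)$ with an absolute constant. Freedman's inequality and a union bound give, for all such pairs,
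$$\Big|\operatorname{Ham}(X,Y)-\frac m\pi\sum_{k<\ell}\theta_k\Big|\le C\sqrt{n\rho\, pL}=C\delta n\rho.\tag{3}$$
For $C_0$ large, it follows that $\operatorname{Ham}\le\nu$ for all generic pairs at angle at most $30\rho$.

By (1) and (a), the matrices $J_k$ at two such points differ by at most $5\eta\le\delta$. For net points with $\theta\le21\rho$, integration along the segment now gives
$$H_k(Y)=J_k^{s(X)}Y+O(\delta\theta).$$
Since $J_k^{s(X)}$ is a near-isometry, $\theta_k=(1+O(\delta))\theta$. Insert this into (3) and pass from the net to arbitrary points.

(d) Given the earlier layers, $\nabla z_j(Z)$ is Gaussian with covariance within $C\delta$ of the identity, and $z_j(Z)=\langle\nabla z_j(Z),Z\rangle$. Flatness confines this vector to a set of volume at most $\rho(C\kappa)^p$. Thus $r$ neurons are flat with probability at most $(n\rho(C\kappa)^p)^r\le\kappa^{pr/2}$. Taking $r=1$ gives the final assertion. A large constant $r$ permits a union bound over $\mathcal N$.

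(e) Suppose that (a) holds and $(s,S)$ violates (e). Obtain $s'$ from $s$ by turning off $S$. By (1), $A_S^s$ is $A_S^{s'}$ multiplied on the left by a matrix within $\eta$ of the identity. Hence $\|A_S^{s'}\|\le2K$, and $\bar A^{s'}_S$ has $R$ singular values at most $2\kappa^2K$. By (1) again, every $J_k^{s'}$ has smallest singular value at least $1/2$.

We bound the probability of these three properties for fixed $s,S$. The matrices $J_k^{s'}$ do not involve the parameters entering $S$. Given all other parameters, the rows of $\bar A_S^{s'}$ are therefore independent Gaussians with covariance at least $\mathrm{Id}/4$.

Take a $\kappa^2$-net of the orthonormal $R$-frames in $\mathbb R^S$, of size at most $(C/\kappa^2)^{Rd/2}$. Some frame $Q$ in it must satisfy $\|Q^\top\bar A_S^{s'}\|\le4\kappa^2K$. For fixed $Q$, this has probability at most $(C\kappa^2K/\sqrt d)^{Rd}\le(\kappa^2L^2)^{Rd}$. The total is at most $\kappa^{Rd/2}$. For large $R$, this absorbs the $m^{O(d)}$ factor from the choice of $S$ and Lemma B.1. ∎

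From now until the end of Section B.4, fix a network satisfying (a)–(e).

### B.3 Leaving a Thin Region

**Lemma B.4.** *Let $d\ge d_0(\varepsilon)$. Let $A$ have rows $a_j\in\mathbb R^d$ for $j\in I$, with $|I|\le\nu$ and $\|A\|\le1$. Suppose that every set of at most $d/2$ rows has fewer than $R$ singular values at most $\kappa^2$. Then there are $E\subset I$ with $|E|\le C$ and signs $\varsigma_j$ such that*
$$\Big|\sum_{j\in I\setminus E}\lambda_j\varsigma_ja_j\Big|\ge\kappa^7|\lambda|\qquad\text{for all }\lambda\in[0,\infty)^{I\setminus E}.$$

*Proof.* We first locate the sparse near-dependencies among the rows. For $0\le b\le R$, put $\kappa_b=100^{b-R}\kappa^2$ and $q_b=2^b\lfloor2^{-R-1}d\rfloor$. Let $b$ be the largest index for which there are a set $S$ of at most $q_b$ rows and a $b$-dimensional subspace $\mathcal V\subset\mathbb R^S$ on which $|A^\top u|\le\kappa_b|u|$. The index 0 qualifies, and the hypothesis gives $b<R$.

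Every $q_b$-sparse unit vector $u$ with $|A^\top u|\le\kappa_b$ lies within $1/20$ of $\mathcal V$. Otherwise $A^\top$ would have norm at most $41\kappa_b$ on $\mathcal V+\mathbb Ru$, contradicting maximality.

Let $E$ consist of those $j$ for which the projection of $e_j$ on $\mathcal V$ has squared norm greater than a small constant $c_0(R)$. Then $|E|\le R/c_0$. The preceding paragraph also gives $|a_j|>\kappa_b$ for $j\notin E$.

Choose random signs on $S\setminus E$ and set $\Phi(u)=\sum_{j\in S\setminus E}\varsigma_ju_j|u_j|$. This function is 2-Lipschitz on the unit ball. At a point of the unit ball of $\mathcal V$, its variance is at most $c_0$. By Chebyshev's inequality and a net of bounded size, some choice of signs gives $|\Phi|\le1/10$ on that ball. Fix these signs.

Call $u$ *compatible* if it vanishes on $E$ and $\varsigma_ju_j\ge0$ on $S\setminus E$. A compatible unit vector within $1/20$ of $\mathcal V$ would satisfy both $\Phi(u)=|u_S|^2>0.9$ and $\Phi(u)\le1/5$. We conclude that
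$$|A^\top u|\ge\kappa_b|u|\qquad\text{for all compatible }q_b\text{-sparse }u.\tag{4}$$

We next choose the remaining signs. By (4), the convex hull of $\{\varsigma_ja_j:j\in S\setminus E\}$ has distance at least $\kappa_b/\sqrt d$ from 0. So there is $v_1$ with $|v_1|\le L\sqrt d/\kappa_b$ and $\varsigma_j\langle a_j,v_1\rangle\ge L$ on $S\setminus E$.

Let $v=v_1+\gamma$ with $\gamma$ standard Gaussian. With positive probability, $|\gamma|\le3\sqrt d$, all $|\langle a_j,\gamma\rangle|$ are less than $L$, and the set
$$T=\{j\notin E:|\langle a_j,v\rangle|\le\kappa_bq_b/(10\nu)\}$$
has at most $q_b/2$ elements. The last condition follows from $\mathbb E|T|\le q_b/10$. Fix such a $v$ and put $\varsigma_j=\operatorname{sign}\langle a_j,v\rangle$. This extends the signs already chosen.

Suppose that a unit vector $\lambda\ge0$ violates the conclusion, and let $u_j=\varsigma_j\lambda_j$, with $u=0$ on $E$. Then
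$$\sum_j\lambda_j|\langle a_j,v\rangle|=\langle A^\top u,v\rangle\le C\kappa^5L\sqrt d.$$
Hence $\sum_{j\notin T}\lambda_j\le C\kappa^3L^3\sqrt d$. Keep the entries of $u$ in $T$ and the $\lfloor q_b/2\rfloor$ largest remaining ones. The discarded part has Euclidean norm at most $C\kappa^3L^3=o(\kappa_b)$. The retained vector contradicts (4). ∎

Call a generic point of $\Omega$ *clear* if at most $C_*$ neurons have $|z_j|\le m^{-10}$ there, for a sufficiently large constant $C_*(\varepsilon)$.

**Lemma B.5.** *Every generic $X\in\Omega$ is within angle $\rho$ and graph distance $C\nu$ of a clear point.*

*Proof.* If $d<d_0$, then $X$ is already clear by (b). Otherwise let $I=\{j:|z_j(X)|\le2\rho\}$. By (a), (b) and (e), Lemma B.4 applies to $\bar A_I^{s(X)}/K$ and gives $E$ and $\varsigma$.

We move from $X$ in the first $d$ coordinates, at unit speed, for time $\rho/K$. Neurons outside $I$ keep $|z_j|\ge\rho$. By (1), every mask $s$ within reach satisfies $\|\bar A_I^s-\bar A_I^{s(X)}\|\le\eta K$.

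Fix an activation pattern on $I\setminus E$. At most $2^{|E|}$ masks within reach have this pattern. Consider a convex combination of the vectors $\varsigma_j\bar A_j^s$ over these masks and over $j\in I\setminus E$. If $\lambda_j$ is the total weight on $j$, its norm is at least
$$(\kappa^7-2^{|E|}\eta)K|\lambda|\ge\frac{\kappa^7K}{2\sqrt\nu}>\frac1m.$$
So one unit velocity increases every $\varsigma_jz_j$ with $j\in I\setminus E$ at rate greater than $1/m$, for all of these masks at once.

Follow this velocity, and change it whenever the pattern on $I\setminus E$ changes. Perturb the velocities slightly to avoid the codimension-2 flats. Each neuron of $I\setminus E$ is crossed at most once, so the path has at most $\nu+1$ straight legs. Regions are convex, so each leg visits at most $2^{|E|}$ of them.

Each $j\in I\setminus E$ spends time at most $2m^{-8}$ with $|z_j|\le m^{-9}$, while the total time is $\rho/K\ge m^{-3}$. At some generic point of the path, all neurons outside $E$ therefore have $|z_j|>m^{-9}$. Its normalization is clear. ∎

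### B.4 Randomly Shifted Segments

Let $\xi$ have density $\varphi(\xi)=\prod_i\cos^2(\pi\xi_i/2)$ on $[-1,1]^p$. Direct integration gives $\mathbb E|\nabla\log\varphi(\xi)|^2=\pi^2p$. Put $\Xi=\rho(\xi+2e_p)/\sqrt p$. Then $|\Xi|\le3\rho$ and $\Xi_p>0$.

**Lemma B.6.** *Let $X\in\Omega$, and let $Z\in\mathcal N$ be nearest to it. For $0\le t\le1$, consider either of the segments*

*(i) $Y_t=X+tv+\Xi$, where $X+v\in\Omega$ and $|v|\le\rho$;*

*(ii) $Y_t=X+t\Xi$, where $X$ is clear.*

*The number $N$ of BH crossings satisfies $\mathbb EN\le C\nu$. In case (i), if no neuron is flat at $Z$, then $\mathbb EN\le n|v|/\pi+C\delta n\rho$.*

*Proof.* The segment stays in the convex set $\mathcal B=\{Y\in\mathcal H:|Y-Z|<5\rho\}$. Almost surely it crosses BHs transversally and one at a time.

By (c), any two masks in $\mathcal B$ differ in at most $\nu$ places. By (1), each gradient in $\mathcal B$ is within $\eta K\le\kappa\sqrt p/2$ of its value at $Z$. Call $j$ *steep* if $|\nabla z_j(Z)|>\kappa\sqrt p$. A neuron that is neither steep nor flat has no zero in $\mathcal B$.

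For steep $j$, let $\mathbf n_j=\nabla z_j(Z)/|\nabla z_j(Z)|$. Then $\partial_{\mathbf n_j}z_j\ge\kappa\sqrt p/2$ on $\mathcal B$. By (a), a matrix with at most $\nu$ distinct rows $\mathbf n_j$ has norm at most $\Lambda$.

**Step 1: Crossing speeds.** Set $(\alpha_t,V,s_0)=(1,v,s(Z))$ in case (i), and $(\alpha_t,V,s_0)=(t,-X,s(X))$ in case (ii). At a point $Y$ with mask $s$, define
$$u=A^sV,\qquad \bar u=A^{s_0}V,\qquad r=u-\bar u,\qquad g=|(D_s-D_{s_0})\bar u|.$$
In both cases, $u_j=\alpha_t\frac{d}{dt}z_j(Y_t)$ at a zero of $z_j$. By (1), $|r_I|\le\eta g$ whenever $|I|\le\nu$. We claim that almost surely
$$\int_0^1 g(Y_t)\,\alpha_t^{-2}\,dt\le CLK\rho.\tag{5}$$

In case (i), $g\le K\rho$. In case (ii), let $F$ be the set of neurons whose signs at $X$ and $Y_t$ differ. Then
$$g=|z_F(X)|\le|z_F(Y_t)-z_F(X)|\le3K\rho t.$$
This handles $t\ge m^{-12}$. For smaller $t$, clearness leaves at most $C_*$ possible members $i$ of $F$. Each contributes at most $\int_{|z_i(X)|/(3K\rho)}^\infty|z_i(X)|t^{-2}dt=3K\rho$. This proves (5).

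**Step 2: Backward crossings.** Call a crossing of a steep neuron $j$ *backward* if $u_j\bar u_j\le0$. At such a crossing, $|u_j|\le|r_j|$. Crossings of one neuron alternate in direction, so
$$N_{\rm steep}\le\operatorname{Ham}(Y_0,Y_1)+2N_{\rm back}.\tag{6}$$
Let $f_t$ be the density of $Y_t$, and let $\mu_j$ be surface measure on BH $j$ divided by $|\nabla z_j|$. Changing variables on each planar piece of the BHs gives
$$\mathbb EN=\int_0^1\sum_i\int|u_i|f_t\,d\mu_i\,\frac{dt}{\alpha_t},\qquad \mathbb EN_{\rm back}\le\int_0^1\sum_{j\text{ steep}}\int|r_j|f_t\,d\mu_j\,\frac{dt}{\alpha_t}.\tag{7}$$
These integrands are well defined because $u_j$ and $r_j$ do not jump across BH $j$.

**Step 3: Total variation.** Let $\chi(a)=\max(0,1-|a|/\rho)$. For steep $j$, consider the compactly supported function $|r_j|\chi(z_j)f_t$. A line parallel to $\mathbf n_j$ meets BH $j$ at most once in $\mathcal B$. The value of the function there is at most half its total variation on the line.

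The function $r_j$ is constant on regions. By (1), it jumps by $\pm M^s_{ji}u_i$ across BH $i$. Integrating over the parallel lines therefore yields
$$\kappa\sqrt p\int|r_j|f_t\,d\mu_j\le\int_{|z_j|\le\rho}|r_j|\Big(|\partial_{\mathbf n_j}f_t|+\frac K\rho f_t\Big)dY+\sum_i\int_{|z_j|\le\rho}|M^s_{ji}|\,|\partial_{\mathbf n_j}z_i|\,|u_i|f_t\,d\mu_i.$$
Sum over steep $j$. By (b), at most $\nu$ indices have $|z_j|\le\rho$ at any point. Over these indices, Cauchy–Schwarz gives
$$\sum_j|r_j||\partial_{\mathbf n_j}f_t|\le\eta g\Lambda|\nabla f_t|,\qquad\sum_j|r_j|\le\eta g\sqrt\nu,\qquad\sum_j|M^s_{ji}||\partial_{\mathbf n_j}z_i|\le\eta\Lambda K.$$
Also,
$$\int g|\nabla f_t|\,dY=\frac{\sqrt p}{\rho\alpha_t}\,\mathbb E\big[g(Y_t)|\nabla\log\varphi(\xi)|\big].$$
Divide by $\kappa\sqrt p$, integrate against $dt/\alpha_t$, and use (5), (7) and (2). We obtain
$$\mathbb EN_{\rm back}\le C\eta\Lambda^2L\big(p+\kappa\sqrt{\nu p}\big)+\eta\Lambda^2\,\mathbb EN\le Cm^{-\varepsilon/4}(\nu+\mathbb EN).\tag{8}$$

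**Step 4: Flat neurons.** A neuron is affine between consecutive crossings of earlier layers, so it has at most one crossing on each such interval. Add the flat neurons in order of depth. Each at most doubles one plus the count so far. By (d), $N+1\le C(N_{\rm steep}+1)$.

Since $N\le2^n$, its mean is finite. Combining the last inequality with (6), (8) and (c) gives $\mathbb EN\le C\nu$. If there are no flat neurons, then $N=N_{\rm steep}$, so $\mathbb EN\le\mathbb E\operatorname{Ham}(Y_0,Y_1)+Cm^{-\varepsilon/4}\nu$. In case (i), the endpoints are at angle at most $(1+C\rho)|v|$, and (c) finishes the proof. ∎

### B.5 Proof of Theorem 3.1

**Lower bound.** Realize a shortest graph path as a continuous curve in $\Omega$ with one crossing for each edge. Mark generic points in order along it, including its endpoints. Choose them so that consecutive angles lie in $[\rho,2\rho]$, except that the last may be smaller. The path length is at least the sum of the consecutive Hamming distances. By (c) and the triangle inequality, this sum is at least $(1-C\delta)n\theta/\pi-Cn\rho$.

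**Upper bound.** Fix a $1/L$-net $\mathcal N'\subset\Omega$ of size at most $(CL)^p$. For each pair of its points, divide the connecting arc into the fewest equal parts of length at most $\rho$, and replace the parts by chords. Call a chord *bad* if some neuron is flat at the point of $\mathcal N$ nearest to its start.

By Lemma B.3 and Markov's inequality, the probability that (a) holds and a given arc has more than $\kappa^{p/4}/\rho$ bad chords is at most $C\kappa^{p/4}$. Since $(CL)^{2p}\kappa^{p/4}\to0$, with high probability no arc has this many. Fix a network with this property and (a)–(e).

Given any two generic points, use Lemma B.5 to replace them by clear points $X,Y$, at cost $C\nu$. Let $X',Y'$ be their nearest points in $\mathcal N'$. Follow the route
$$X\to X+\Xi\to X'+\Xi\to Y'+\Xi\to Y+\Xi\to Y.$$
The three middle legs are chains of chords as above, all shifted by the same $\Xi$. Lemma B.6 bounds the expected numbers of crossings as follows.

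- The first and last legs contribute at most $C\nu$.
- The two short chains contribute at most $C\nu(1+1/(L\rho))=O(n/L)$.
- The bad chords of the long chain contribute at most $C\nu\kappa^{p/4}/\rho=O(\delta n)$.
- Its other chords contribute at most $n\theta(X',Y')/\pi+C\delta n$.

Some value of $\Xi$ gives a walk no longer than the sum of these bounds. The angle $\theta(X',Y')$ differs from the original angle by $O(1/L)$, which proves the distance estimate. The diameter follows because the supremum of $\theta$ over generic pairs is $\pi$. ∎

### B.6 Proofs of Theorems 3.2 and 3.3

**Lemma B.7.** *Let $w$ be large and $D\le w^2$. Fix $Y\in\mathbb R^{D\times w}$ and $q\ge w\|Y\|_F+2w^{28}$. Let $\xi_i\in\mathbb R^D$ and $\omega_i\in\mathbb R^w$, $i\le q$, be independent standard Gaussians. With probability $1-O(w^{-2})$, some subset $O$ satisfies*
$$\Big\|\sum_{i\in O}\xi_i\omega_i^\top-Y\Big\|_F\le e^{-w^3}.$$

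*Proof.* View the matrices as vectors of dimension $N=Dw\le w^3$, and reserve $w^{28}$ of the terms.

We first reduce the residual greedily. A unit projection of $\xi_i\omega_i^\top$ is symmetric, with variance 1 and fourth moment at most 9. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $1/32$. The squared norm of the term exceeds $64N$ with probability at most $1/64$. While the residual has norm above $w^4$, subtracting the next term therefore reduces this norm by $1/4$ with probability at least $1/64$. Accept exactly those terms. Except with probability $e^{-w}$, the unreserved terms leave a residual $Y'$ with $|Y'|\le w^4$.

Divide the reserved terms into $b=w^7$ groups, each containing $w^9$ blocks of $w^{12}$ terms. Condition on the $\omega_i$. The block sums, divided by $w^6$, are independent centered Gaussians. Except with probability $e^{-w}$, all their covariances are within $w^{-5}$ of the identity.

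For each choice $f$ of one block per group, let $E_f$ be the event that the normalized sum lies within $e^{-w^3}/w^6$ of $Y'/w^6$. Let $\pi_0$ be the volume of this ball multiplied by $(2\pi b)^{-N/2}$. The Gaussian density gives $\Pr(E_f)=(1+O(w^{-2}))\pi_0$.

If $f$ and $f'$ agree in exactly $i<b$ groups, the density of the $b-i$ new blocks gives
$$\Pr(E_{f'}\mid E_f)\le(1+O(w^{-2}))\,\pi_0\Big(\frac b{b-i}\Big)^{N/2}\le(1+O(w^{-2}))\,\pi_0e^i.$$
The last inequality uses $b\ge N\log b$. The proportion of such $f'$ is at most $(b/w^9)^i=w^{-2i}$.

The number $T$ of successful choices thus satisfies $\mathbb ET^2/(\mathbb ET)^2\le1+O(w^{-2})+1/\mathbb ET$. Finally, $\log\mathbb ET\ge w^7-O(w^6)$. Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 3.2.** Set $q=\lceil w^5\sqrt m\rceil$ and $\tau=w^{24}/\sqrt m$.

**Step 1: A point where many neurons vanish.** Let $X^\circ$ be the unit vector in direction $(\sqrt d\,e_d,1)$, and let $s^\circ$ be its mask. Let $T$ be the Jacobian of all pre-activations with respect to $z^1$ under this mask.

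The vector $T^\top u$ is computed by the recursion of Lemma B.2, run backward through the layers. Apply that lemma with nets, and Lemma B.1 with $r=1$. With high probability, all $|H_k(X^\circ)|$ lie in $[0.9,1.1]$, and
$$\|T_FT_F^\top-\mathrm{Id}\|\le w^{14}m^{-1/4}\qquad\text{whenever }|F|\le w^{25}\sqrt m+1.\tag{9}$$

Conditional binomial concentration gives two further facts with high probability. First, every layer has at least $q$ neurons with $z_j(X^\circ)\in[-10q/m,0)$. Let $I$ contain the first $q$ of these in each layer. Second, the set $F=\{j:|z_j(X^\circ)|\le\tau\}$, which contains $I$, has size at most $n\tau\le w^{25}\sqrt m$.

Define $y\in\mathbb R^F$ by $y_j=-z_j(X^\circ)$ on $I$ and $y_j=0$ elsewhere. Then $|y|\le Cw^8m^{-1/4}$. The first $d-1$ columns $W'$ of $W^1$ are independent of everything used so far. Since $|F|=o(d)$, with high probability $T_FW'$ has smallest singular value at least $\sqrt d/4$. The minimum-norm solution of $T_FW'v=y$ then satisfies $|v|\le Cw^8/\sqrt m$.

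Let $\Pi$ project onto the row space of $T_F$. For $j\notin F$,
$$T_jW'v=T_jT_F^\top(T_FT_F^\top)^{-1}y+T_j(\mathrm{Id}-\Pi)W'v.$$
By (9), the first term has absolute value at most $Cw^{22}/\sqrt m$. The vector $v$ depends on $W'$ only through $\Pi W'$. The second term is therefore conditionally Gaussian with variance at most $2|v|^2$. With high probability, $|T_jW'v|<\tau$ for all $j\notin F$.

Put $X^*=X^\circ+(v,0,0)$. The vector $A^{s^\circ}X^*$ vanishes on $I$ and has the original nonzero signs elsewhere. It consequently equals $z(X^*)$. The first $d-1$ columns of $A_I^{s^\circ}$ form a matrix of full row rank.

**Step 2: Setting the switches.** Step 1 used no weights leaving neurons that are inactive at $X^\circ$. Given all other parameters, these weights remain independent standard Gaussians. With high probability, $\|W^k\|\le3\sqrt m$ for all $k\ge2$. We condition only on the corresponding bounds for the active columns.

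Choose $w$ neurons $S_r\subset I$ in layer $2r-1$, and write $S_{>r}=\bigcup_{r'>r}S_{r'}$. These neurons stay off in all masks below. For $r=h-1,\dots,1$, we turn on a subset $O_r$ of the $q$ neurons of $I$ in layer $2r$.

At stage $r$, let $T'$ be the Jacobian of $z_{S_{>r}}$ with respect to $z^{2r+1}$ under the current mask. Let the columns of $Q$ be an orthonormal basis of its row space, whose dimension is at most $w^2$. If $\mathcal A$ is the originally active set in layer $2r$, then turning on $O_r$ gives
$$M_{S_{>r},S_r}=\frac2m\,T'Q\sum_{i\in\mathcal A\cup O_r}\big(Q^\top W^{2r+1}_{\cdot,i}\big)W^{2r}_{i,S_r}.$$

Let $\tilde V\in\mathbb R^{m\times w}$ equal $V_{r+1}$ in the rows $S_{r+1}$ and zero elsewhere. Because $S_{r+1}$ is off, $T'\tilde V$ equals $V_{r+1}$ in the rows $S_{r+1}$ and zero in all later rows. Set
$$Y=Q^\top\Big(\tilde V-\sum_{i\in\mathcal A}W^{2r+1}_{\cdot,i}W^{2r}_{i,S_r}\Big).$$
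Averaging over the weights leaving $S_r$ gives $\mathbb E\|Y\|_F^2\le Cmw^3$. Thus $\|Y\|_F\le w^3\sqrt m$ with probability $1-O(w^{-3})$.

For the $q$ candidates $i$, the vectors $Q^\top W^{2r+1}_{\cdot,i}$ and $W^{2r}_{i,S_r}$ are standard Gaussians, independent of each other, of $Y$, and of the previous stages. Choose $O_r$ by Lemma B.7. Subsequent stages alter only earlier layers and so preserve $M_{S_{>r},S_r}$. The total failure probability is $O(h/w^2)=o(1)$.

On the event $\|W^k\|\le3\sqrt m$, we have $\|T'\|\le\ell5^\ell$. The final mask $s$ therefore satisfies, for $r'>r$,
$$\Big\|\frac m2M^s_{S_{r'},S_r}-\mathbf 1_{r'=r+1}V_{r+1}\Big\|\le\ell5^\ell e^{-w^3}.\tag{10}$$

**Step 3: Choosing the slice.** By (1), $A^sX^*=z(X^*)$, and $A_I^s$ is an invertible triangular matrix times $A_I^{s^\circ}$. For any affine function $b(t)\in\mathbb R^I$, there is thus an affine function $v(t)$, supported on the first $d-1$ coordinates, such that $\iota(t)=X^*+\lambda v(t)$ satisfies $A_I^s\iota(t)=\lambda b(t)$.

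Take $b=(2/m)(V_1t+c_1)$ on $S_1$ and $b=(2/m)^rc_r$ on $S_r$ for $r>1$. Take $b=\Gamma$ on the sets $O_r$, and $b=-\Gamma$ on the rest of $I$. With $S=\bigcup_rS_r$, define $\hat z$ by the triangular recursion
$$\hat z=A^s\iota(t)+M^s_{\cdot,S}\,\sigma(\hat z_S).$$
The vector $\hat z_S/\lambda$ depends on neither $\Gamma$ nor $\lambda>0$. Choose $\Gamma$ large and then $\lambda$ small. Outside $S$, the vector $\hat z$ now has the strict signs prescribed by $s$ throughout the cube. It therefore solves the network equation, so $\hat z=z(\iota(t))$. The last coordinate of $\iota$ is constant, so $\iota$ defines an affine map into $\mathbb R^d$.

Put $\lambda_r=\lambda(2/m)^r$. By (10), the vectors $z_{S_r}/\lambda_r$ obey the target recursion with additional coefficients, from all previous target layers, of norm at most $m^\ell\ell5^\ell e^{-w^3}$. Each layer amplifies values and errors by at most $Cw^2$. The total error is at most $\exp(-w^3+O(w\log m))\le e^{-w^2}$. ∎

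**Proof of Theorem 3.3.** The function
$$f(t)=w\,\sigma(t)+2w\sum_{i=1}^{w-1}(-1)^i\sigma(t-i/w)$$
maps each interval $[i/w,(i+1)/w]$ affinely onto $[0,1]$. Take the target with pre-activations $g_{r,i}(t)=f^{\circ(r-1)}(t)-i/w$ for $0\le i<w$.

At the $w^h$ points $(a+\frac12)w^{-h}$ with $0\le a<w^h$, its sign sequences are distinct. All its pre-activations there have absolute value at least $w^{-h}/2>e^{-w^2}$. By Theorem 3.2, the images of these points under $\iota$ lie on one segment and belong to distinct regions. ∎
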